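\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}

\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\1{\mathbf{1}}
\def\Lc{\mathcal{L}}
\def\Gc{\mathcal{G}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}

\title{Position limits and the exponential indifference price:\\
face-lifting at finite risk aversion and rates of convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
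\maketitle

\begin{abstract}
We study how much a limit on positions changes the exponential utility indifference price. We first treat the Black--Scholes model with any number of stocks and a limit on the volatility of the portfolio which leaves the Merton strategy feasible. For every nonnegative integrable European claim, the constrained price lies between two values of a \emph{static} variational problem over Lipschitz payoffs. No constant in this comparison depends on the claim, the risk aversion or the dimension. It extends the face-lifting formula to finite risk aversion, and it gives \emph{necessary and sufficient} conditions for each polynomial rate of convergence as the limit is removed. We then treat one stock with a default time. For bounded claims, bounded random coefficients and nondegenerate volatility, we bound the error of the Lipschitz BSDE approximation of Lim and Quenez from above and from below by the same functional of the optimal strategy. With constant coefficients and a stock which falls at default, the pricing error under the limit $k$ is of exact order $1/k$ for a zero-recovery digital call, and exponentially small for the corresponding put. The dual form of the first result is a dimension-free transport inequality: a single drift steers Brownian motion to a given law of finite entropy with energy and length both within a factor $1+\sqrt2$ of their lower bounds.
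\end{abstract}

\textbf{MSC Classification (2020):} 91G20, 60H30, 93E20, 60E15.

\section{Introduction}

This paper is concerned with an investor who has the utility function $-e^{-\gamma x}$ and whose position in the risky asset may not exceed $k$. Let $X^\pi$ be the gain from a strategy $\pi$. The buying indifference price of a claim $\xi$, in the sense of Hodges and Neuberger \cite{HN}, is
\begin{equation}\label{price}
p^k=\frac1\gamma\log\frac{J^k_0(0)}{J^k_0(\xi)},\qquad
J^k_0(\xi)=\inf_{|\pi|\le k}\E\big[e^{-\gamma(X^\pi_T+\xi)}\big].
\end{equation}
In a market with a default and bounded coefficients, Lim and Quenez \cite{LQ} show that $J^k$ solves a Lipschitz backward stochastic differential equation (BSDE) and that $p^k$ tends to the unconstrained price $p$. They propose this as a way of computing $p$, but give no estimate of $p-p^k$. Our aim is to determine the size of this difference. It is both the error of their method and the effect of a position limit on the price.

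Two lines of earlier work bear on the question.
\begin{itemize}
\item The first is the \emph{truncation of quadratic BSDEs}. Constrained exponential utility leads to such equations, see Rouge and El Karoui \cite{RE}, Hu \emph{et al.} \cite{HIM}, Morlais \cite{Mor} for jumps, and Hu \emph{et al.} \cite{HLT} for unbounded claims. Errors due to truncation of the driver are estimated by Imkeller and dos Reis \cite{IR} and by Richou \cite{Ri}, and Kharroubi and Lim \cite{KL} approximate quadratic equations with one jump. These results are upper bounds, for Markovian equations with sufficiently regular terminal conditions.
\item The second is \emph{face-lifting}. Broadie \emph{et al.} \cite{BCS} show that the constrained super-replication price in the Black--Scholes model is the ordinary price of a modified payoff. This describes the effect of the constraint completely, but it corresponds to infinite risk aversion. For finite $\gamma$ the optimal wealth is path dependent, and the price is given by a nonlinear equation. (The face-lift of Larsen \emph{et al.} \cite{LSZ} is a different effect, due to unspanned endowments and utilities on a half-line.)
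\end{itemize}

Our main result (Theorem \ref{main}) extends face-lifting to finite risk aversion. Consider the Black--Scholes model in any dimension, with martingale measure $\Q$. Impose a limit $\ell$ on the volatility of the portfolio, large enough to allow the Merton strategy. For one stock this is a position limit. Let $f\ge0$ be an integrable European payoff with constrained price $p(\ell)$. The investor may replicate a payoff $g$ from the set $\Lc(\ell)$ of those whose delta hedge respects the limit, and keep $f-g$ unhedged. This leads to the static problem
\[
s(\gamma,\ell)=\sup_{g\in\Lc(\ell)}\Big\{\E_\Q[g]-\frac1\gamma\log\E_\Q\big[e^{-\gamma(f-g)}\big]\Big\}.
\]
We prove that dynamic strategies can do only a little better:
\begin{equation}\label{intro}
s(\gamma,\ell)\ \le\ p(\ell)\ \le\ s\Big(\alpha\gamma,\frac{\ell}{\sqrt{1-\alpha}}\Big)\qquad\text{for every }\alpha\in(0,1).
\end{equation}
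The rate of convergence can then be read from the payoff. For bounded $f$, the error is governed from both sides by the squared $L^2$ distance from $f$ to the balls of Lipschitz functions. For a digital claim it is of order $1/\ell$ if and only if the exercise region has finite Gaussian perimeter. For a call we find an exact equivalent, which does not depend on $\gamma$. Approximation spaces play a comparable role for the error due to discrete rebalancing, see Geiss and Hujo \cite{GH}.

We then turn to the model of \cite{LQ} with a default. For bounded claims, bounded coefficients and nondegenerate volatility, we obtain matching upper and lower bounds for the loss of utility in terms of the unconstrained optimal strategy, with no Markov assumption (Theorem \ref{general}). For constant coefficients we express these bounds in terms of the payoff (Theorem \ref{default}). This last result requires the payoff to be Lipschitz in the log-price outside a compact set. If the stock jumps at default, it also requires a one-sided Lipschitz condition on the payoff received in case of survival.

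Section 2 describes the model. Section 3 proves (\ref{intro}), and Section 4 derives the rates of convergence without default. Sections 5 and 6 treat the market with a default, first with random and then with constant coefficients. Section 7 covers other constraint sets and the transport inequality dual to (\ref{intro}).

\section{The market model}

We use the setting of \cite{LQ}. The filtration $(\Gc_t)_{0\le t\le T}$ is generated by a Brownian motion $W$ and by $N_t=\1_{\tau\le t}$, where $\tau$ is a default time. The process $W$ remains a Brownian motion in this filtration, and $M_t=N_t-\int_0^t\lambda_sds$ is a martingale, where $\lambda$ vanishes after $\tau$. The interest rate is zero. The stock price and the gain from investing the amount $\pi_t$ satisfy
\[
dS_t=S_{t^-}(\mu_tdt+\sigma_tdW_t+\beta_tdN_t),\qquad dX^\pi_t=\pi_t\,\frac{dS_t}{S_{t^-}},\quad X_0^\pi=0,
\]
with predictable coefficients and $\beta>-1$. For a claim $\xi\ge0$, put
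\[
J^k_t=\essinf_{|\pi|\le k}\E\big[e^{-\gamma(X^\pi_T-X^\pi_t+\xi)}\,\big|\,\Gc_t\big],\qquad J_t=\lim_{k\to\infty}\downarrow J^k_t .
\]
For bounded coefficients, $J$ is the unconstrained value function of \cite{LQ}, by Theorem 6.1 of that paper. The price $p$ is defined by (\ref{price}) with $J$ in place of $J^k$.

The following notation is used throughout.
\begin{itemize}
\item $\psi(y)=e^y-1-y$ and $\psi_\alpha(y)=\psi(\alpha y)/\alpha$ for $0<\alpha\le1$.
\item $\Lip(\kappa)$ is the set of $\kappa$-Lipschitz functions on Euclidean space $\R^d$.
\item $C_b^\infty$ is the set of smooth functions which are bounded together with each of their derivatives.
\item $\rho_t$ is the centered Gaussian law on $\R^d$ with covariance $tI$, and $\rho=\rho_T$.
\item $H(\cdot|\cdot)$ is the relative entropy, and $\osc f=\sup f-\inf f$.
\end{itemize}

\section{The case without default: characterization by a static problem}

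In this section and the next there is no default, but there are $d\ge1$ stocks:
\[
dS_t=\mathrm{diag}(S_t)(\mu\,dt+\sigma dW_t).
\]
The vector $\mu$ and the invertible matrix $\sigma$ are constant. Put $\theta=\sigma^{-1}\mu$ and $B_t=W_t+\theta t$, which is a Brownian motion under the martingale measure $\Q$. Every European claim can be written as $\xi=f(B_T)$.

We denote by $p(\ell)$ the price (\ref{price}) under the constraint $|\sigma'\pi_t|\le\ell$. When $d=1$, we have $p^k=p(\sigma k)$. The Merton strategy satisfies $\sigma'\pi=\theta/\gamma$, and we set $\ell_0=|\theta|/\gamma$.

\subsection{The static problem}

\begin{Definition}
Let $\Lc(\ell)$ be the set of functions $g$ such that $x\mapsto g(x)-\theta\cdot x/\gamma$ belongs to $\Lip(\ell)$. For $\eta>0$, the \emph{static price} is
\[
s(\eta,\ell)=\sup_{g\in\Lc(\ell)}\Big\{\int g\,d\rho-\frac1\eta\log\int e^{-\eta(f-g)}d\rho\Big\}.
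\]
The set $\Lc(\ell)$ does not depend on $\eta$.
\end{Definition}

\begin{Theorem}[Face-lifting at finite risk aversion]\label{main}
Let $f\ge0$ be a Borel function in $L^1(\rho)$. For all $\ell>0$ with $\ell\ge\ell_0$ and all $\alpha\in(0,1)$,
\[
s(\gamma,\ell)\le p(\ell)\le s\Big(\alpha\gamma,\frac{\ell}{\sqrt{1-\alpha}}\Big).
\]
Moreover, $p(\ell)$ increases to $p=\int f\,d\rho$ as $\ell\to\infty$.
\end{Theorem}

In particular, for every $r>0$, we have $p-p(\ell)=O(\ell^{-r})$ for all $\gamma>0$ if and only if $p-s(\gamma,\ell)=O(\ell^{-r})$ for all $\gamma>0$.

The first inequality comes from delta hedging. For the second one, we must produce a Lipschitz payoff from a strategy whose gain depends on the whole path. We do this by projecting the value function onto the Lipschitz functions at each date and following the distance in time.

\subsection{Evolution of the distance to the Lipschitz functions}

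\begin{Lemma}\label{key}
Let $\phi$ be one of the functions $\psi_\alpha$, or $\phi(y)=y^2/2$. Let $\kappa>0$. Let $u\in C^{1,2}([0,T]\times\R^d)$ be bounded together with $\partial_tu$, $\nabla u$ and $\nabla^2u$, and put $m=-\partial_tu-\frac12\Delta u$. For $t\in(0,T]$, define
\[
D(t)=\inf_{G\in\Lip(\kappa)}\int\phi\big(u(t,\cdot)-G\big)\,d\rho_t .
\]
\begin{enumerate}
\item[(i)] The infimum is attained, $D$ is lower semicontinuous, and $D(0^+)=0$.
\item[(ii)] Let $G$ be a minimizer at time $t$ and $w=u(t,\cdot)-G$. Then $\nabla G=\nabla u$ a.e.\ on $\{w=0\}$, and $|\nabla G|=\kappa$ a.e.\ on $\{w\neq0\}$.
\item[(iii)] For $t<T$,
\[
\limsup_{h\downarrow0}\frac{D(t+h)-D(t)}h\le\int\Big[\frac12\phi''(w)\big(|\nabla u|^2-|\nabla G|^2\big)-\phi'(w)\,m\Big]d\rho_t .
\]
\end{enumerate}
\end{Lemma}

\begin{proof}
All integrands below have at most exponential growth. This justifies the differentiations and the integration by parts.

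\medskip\noindent\textbf{Step 1:} The function $\phi$ is nonnegative and tends to infinity at $\pm\infty$. Let $t_n\to t>0$, and let $G_n\in\Lip(\kappa)$ be such that $\int\phi(u(t_n,\cdot)-G_n)d\rho_{t_n}$ is bounded. By Fatou's lemma, $G_n(0)$ is bounded. Hence a subsequence of $(G_n)$ converges locally uniformly to an element of $\Lip(\kappa)$. A second use of Fatou's lemma gives the existence of a minimizer and the lower semicontinuity. The constant function $G=u(0,0)$ shows that $D(0^+)=0$.

\medskip\noindent\textbf{Step 2:} The gradient of the Lipschitz function $w$ vanishes a.e.\ on $\{w=0\}$. Suppose that $w(x_0)>0$. Choose an open ball $O$ with center $x_0$ and radius $r$ such that $w>2\kappa r$ on $O$. Consider McShane's extension
\[
\bar G(x)=\inf_{y\notin O}\{G(y)+\kappa|x-y|\}.
\]
It belongs to $\Lip(\kappa)$ and equals $G$ outside $O$. On $O$ it satisfies $G\le\bar G\le G+2\kappa r<u(t,\cdot)$. Since $\phi$ is strictly increasing on $\R_+$, the minimality of $G$ forces $\bar G=G$.

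For $x\in O$, the infimum is attained at a point $y\in\partial O$. Thus $G$ has slope $\kappa$ along the segment from $y$ to $x$, and $|\nabla G(x)|=\kappa$ if $G$ is differentiable at $x$. The case $w(x_0)<0$ is treated in the same way with the smallest extension. This proves (ii).

\medskip\noindent\textbf{Step 3:} Put $\chi=\phi'(w)$. Since $\Lip(\kappa)$ is convex,
\[
\int\chi\,(G-\tilde G)\,d\rho_t\ge0\qquad\text{for all }\tilde G\in\Lip(\kappa).
\]
We apply this to $\tilde G=0$ and to $\tilde G=O_sG$, where
\[
O_sG(x)=\int G\big(e^{-s}x+\sqrt{1-e^{-2s}}\,y\big)\rho_t(dy)
\]
is the Ornstein--Uhlenbeck semigroup, which preserves $\Lip(\kappa)$. Both $\chi$ and $G$ lie in the domain $H^1(\rho_t)$ of its Dirichlet form. Therefore $s^{-1}\int\chi(G-O_sG)d\rho_t$ tends to $t\int\nabla\chi\cdot\nabla G\,d\rho_t$ as $s\downarrow0$. We obtain
\begin{equation}\label{signs}
\int\chi\,G\,d\rho_t\ge0,\qquad\int\nabla\chi\cdot\nabla G\,d\rho_t\ge0 .
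\end{equation}

\medskip\noindent\textbf{Step 4:} Let $c_h=\sqrt{1+h/t}$. The function $c_hG(\cdot/c_h)$ belongs to $\Lip(\kappa)$, and $x\mapsto c_hx$ maps $\rho_t$ to $\rho_{t+h}$. Hence
\[
D(t+h)\le\int\phi\big(u(t+h,c_hx)-c_hG(x)\big)\rho_t(dx),
\]
with equality at $h=0$. By Gaussian integration by parts, the derivative of the right-hand side at $h=0$ is
\[
\int\chi\Big(-\frac12\Delta u-m+\frac{x\cdot\nabla u-G}{2t}\Big)d\rho_t
=\int\Big(\frac12\nabla\chi\cdot\nabla u-\chi m-\frac{\chi G}{2t}\Big)d\rho_t .
\]
By (\ref{signs}), this is at most $\int[\frac12\nabla\chi\cdot(\nabla u+\nabla G)-\chi m]\,d\rho_t$. Since $\nabla\chi=\phi''(w)(\nabla u-\nabla G)$, (iii) follows.
\end{proof}

\begin{Remark}
Testing a variational inequality against a semigroup or a resolvent which preserves the convex set, as in Step 3, is a classical device, see Brezis and Stampacchia \cite{BS} and Ouhabaz \cite{Ou}.
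\end{Remark}

A lower semicontinuous function whose upper right derivative is everywhere nonpositive is nonincreasing. Consequently, if the right-hand side of (iii) is at most $b(t)$ for a bounded continuous function $b$, then
\begin{equation}\label{integrated}
D(T)\le\int_0^Tb(t)\,dt .
\end{equation}

We first apply this to the heat equation. For $f\in L^2(\rho)$, put
\[
\delta_f(\kappa)=\inf_{g\in\Lip(\kappa)}\int(f-g)^2d\rho .
\]

\begin{Proposition}\label{linear}
Let $f\in L^2(\rho)$, and write $f(B_T)=\int f\,d\rho+\int_0^TZ_t\cdot dB_t$. For all $\kappa>0$,
\[
\E_\Q\int_0^T(|Z_t|-\kappa)_+^2\,dt\ \le\ \delta_f(\kappa)\ \le\ \E_\Q\int_0^T(|Z_t|^2-\kappa^2)_+\,dt .
\]
\end{Proposition}

\begin{proof}
For $g\in\Lip(\kappa)$, the integrand which represents $g(B_T)$ is bounded by $\kappa$. The first inequality thus follows from It\^o's isometry.

Both sides of the second inequality are continuous in $f\in L^2(\rho)$, so we may take $f\in C_b^\infty$. Let $u(t,\cdot)=f*\rho_{T-t}$, so that $m=0$ and $Z_t=\nabla u(t,B_t)$. Apply Lemma \ref{key} with $\phi(y)=y^2/2$. By (ii), $|\nabla u|^2-|\nabla G|^2\le(|\nabla u|^2-\kappa^2)_+$ a.e. We conclude by (\ref{integrated}).
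\end{proof}

The two outer terms are comparable after a change of $\kappa$. Indeed, for $z\ge0$ and $0<\alpha<1$,
\begin{equation}\label{square}
\alpha\Big(z^2-\frac{\kappa^2}{1-\alpha}\Big)\le(z-\kappa)_+^2 .
\end{equation}
This is clear for $z\le\kappa$. For $z>\kappa$, the difference between the two sides is $((1-\alpha)z-\kappa)^2/(1-\alpha)$.

\subsection{Proof of Theorem \ref{main}}

\noindent\textbf{Step 1:} We rewrite the problem under $\Q$. Put $F(x)=-\gamma f(x)+\theta\cdot x-|\theta|^2T/2$ and
\begin{align*}
e(F,\kappa)&=\log\inf_{|a|\le\kappa}\E_\Q\Big[\exp\Big(F(B_T)-\int_0^Ta_t\cdot dB_t\Big)\Big]-\int F\,d\rho,\\
K_\alpha(F,\kappa)&=\inf_{G\in\Lip(\kappa)}\int\psi_\alpha(F-G)\,d\rho,
\end{align*}
where $a$ is predictable. By Jensen's inequality, $e\ge0$. Since $d\P/d\Q=\exp(\theta\cdot B_T-|\theta|^2T/2)$, the expectation above equals $\E[e^{-\gamma(X^\pi_T+\xi)}]$ for $a=\gamma\sigma'\pi$. If $f=0$ and $\kappa\ge|\theta|$, the choice $a=\theta$ gives $e=0$. Therefore
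\[
\int f\,d\rho-p(\ell)=\frac1\gamma\,e(F,\gamma\ell),\qquad\ell\ge\ell_0 .
\]
The minimum over constants $c$ of $\int\psi_\alpha(w-c)d\rho$ is $\alpha^{-1}\log\int e^{\alpha w}d\rho-\int w\,d\rho$. Taking $G=-\gamma g+\theta\cdot x-|\theta|^2T/2$, we get
\begin{equation}\label{static}
\int f\,d\rho-s(\alpha\gamma,\ell)=\frac1\gamma\inf_{g\in\Lc(\ell)}\int\psi_\alpha\big(\gamma(g-f)\big)d\rho=\frac1\gamma K_\alpha(F,\gamma\ell).
\end{equation}
With $\kappa'=\kappa/\sqrt{1-\alpha}$, it remains to prove that
\begin{equation}\label{sandwich}
K_\alpha(F,\kappa')\le e(F,\kappa)\le K_1(F,\kappa),
\end{equation}
and that $K_1(F,\kappa)\to0$ as $\kappa\to\infty$.

\medskip\noindent\textbf{Step 2:} Let $G\in\Lip(\kappa)$. Then $G(B_T)=\int G\,d\rho+\int_0^T a_t\cdot dB_t$ with $|a|\le\kappa$. This strategy gives
\[
e(F,\kappa)\le\log\int e^{F-G}d\rho-\int(F-G)\,d\rho\le\int\psi(F-G)\,d\rho,
\]
which is the second inequality of (\ref{sandwich}). Both $F$ and $e^F$ are integrable. Truncating $F$ and then mollifying it, we obtain by dominated convergence Lipschitz functions $G$ for which the last integral is arbitrarily small. Thus $K_1(F,\kappa)\to0$.

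\medskip\noindent\textbf{Step 3:} We prove the first inequality of (\ref{sandwich}) for an arbitrary $F\in C_b^\infty$. The equation
\begin{equation}\label{HJB}
\partial_tu+\frac12\Delta u+\frac12(|\nabla u|-\kappa)_+^2=0,\qquad u(T,\cdot)=F,
\end{equation}
has a solution with the regularity required in Lemma \ref{key}, see \cite[Chapter V]{LSU}. Indeed, the maximum principle gives $|\nabla u|\le\|\nabla F\|_\infty$, so the nonlinearity may be treated as Lipschitz. Here
\[
m=\frac12(|\nabla u|-\kappa)_+^2=\min_{|a|\le\kappa}\frac12|\nabla u-a|^2 .
\]
By It\^o's formula, $\exp(u(t,B_t)-\int_0^ta_s\cdot dB_s)$ is a $\Q$-submartingale whenever $|a|\le\kappa$. Hence
\begin{equation}\label{verif}
e(F,\kappa)\ge u(0,0)-\int F\,d\rho=\int_0^T\!\!\int m\,d\rho_t\,dt .
\end{equation}
Apply Lemma \ref{key} with $\phi=\psi_\alpha$ and with the Lipschitz constant $\kappa'$. Since $\phi'(w)=e^{\alpha w}-1$ and $\phi''(w)=\alpha e^{\alpha w}$, the right-hand side of (iii) is
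\[
\int m\,d\rho_t+\frac12\int e^{\alpha w}\Big[\alpha\big(|\nabla u|^2-|\nabla G|^2\big)-(|\nabla u|-\kappa)_+^2\Big]d\rho_t .
\]
By (ii) and (\ref{square}), the bracket is a.e.\ nonpositive. Thus (\ref{integrated}) gives
\begin{equation}\label{core}
K_\alpha(F,\kappa')\le\int_0^T\!\!\int m\,d\rho_t\,dt=u(0,0)-\int F\,d\rho ,
\end{equation}
and we conclude by (\ref{verif}).

\medskip\noindent\textbf{Step 4:} Return to the function $F$ of Step 1. By truncation and mollification, choose $F_n\in C_b^\infty$ which converge to $F$ a.e.\ and in $L^1(\rho)$, and which satisfy $F_n(x)\le|\theta|(1+|x|)$. Dominated convergence, for each fixed strategy, gives $\limsup_ne(F_n,\kappa)\le e(F,\kappa)<\infty$. The compactness argument in Step 1 of Lemma \ref{key} gives $K_\alpha(F,\kappa')\le\liminf_nK_\alpha(F_n,\kappa')$. This proves (\ref{sandwich}). \qed

\begin{Remark}
Let $\gamma\to\infty$ with $\alpha=\gamma^{-1/2}$. The functions $\psi(\gamma y)/\gamma$ and $\psi_\alpha(\gamma y)/\gamma$ increase to $-y$ for $y\le0$, and to $+\infty$ for $y>0$. By (\ref{static}) and the same compactness argument, both bounds of Theorem \ref{main} tend to
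\[
\sup\Big\{\int g\,d\rho\ :\ g\in\Lip(\ell),\ g\le f\text{ a.e.}\Big\}.
\]
This is the buyer's version, for our constraint, of the face-lifting formula of \cite{BCS}.
\end{Remark}

\section{The case without default: rates for the indifference price}

\subsection{Bounded claims}

\begin{Corollary}[Direct and inverse theorem]\label{bounded}
Let $f\ge0$ be bounded. For $\ell>\ell_0$, and in every dimension,
\begin{equation}\label{twosided}
\frac{3\gamma}8\,e^{-\gamma\osc f}\,\delta_f(2\ell+\ell_0)\ \le\ p-p(\ell)\ \le\ \frac\gamma2\,e^{\gamma\osc f}\,\delta_f(\ell-\ell_0).
\end{equation}
Hence, for $r>0$, $p-p(\ell)=O(\ell^{-r})$ if and only if $\delta_f(\ell)=O(\ell^{-r})$. Also, $p(\ell)=p$ for all large $\ell$ if and only if $f$ is a.e.\ equal to a Lipschitz function.
\end{Corollary}

\begin{proof}
We have $\Lip(\ell-\ell_0)\subset\Lc(\ell)\subset\Lip(\ell+\ell_0)$. Truncating $g$ to $[\inf f,\sup f]$ does not increase its Lipschitz constant, $|g-f|$ or $\psi_\alpha(\gamma(g-f))$. For $|y|\le c$, we have $\psi(y)\le e^cy^2/2$ and $\psi_\alpha(y)\ge\alpha e^{-c}y^2/2$. It remains to use (\ref{static}) and Theorem \ref{main} with $\alpha=3/4$.
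\end{proof}

The Gaussian perimeter $\Per(A)$ of a Borel set $A$ is the infimum of $\liminf_n\int|\nabla g_n|d\rho$ over all Lipschitz functions $g_n:\R^d\to[0,1]$ converging to $\1_A$ in $L^1(\rho)$. By the isoperimetric inequality, it is positive when $0<\rho(A)<1$.

\begin{Corollary}[Digital claims]\label{digital}
Let $f=\1_A$ with $0<\rho(A)<1$. Then
\[
\frac{\Per(A)}{12}\le\liminf_{\ell\to\infty}\ell\,\delta_f(\ell)\le\sup_{\ell>0}\ell\,\delta_f(\ell)\le\frac{\Per(A)}2 .
\]
Thus $p-p(\ell)$ is of exact order $1/\ell$ if $\Per(A)<\infty$, and $\ell\,(p-p(\ell))\to\infty$ otherwise. No rate of convergence holds for all Borel sets $A$.
\end{Corollary}

\begin{proof}
Here $Z_t=\nabla(\1_A*\rho_{T-t})(B_t)$. Differentiating the Gaussian kernel gives $|Z_t|\le\frac12(T-t)^{-1/2}$. Approximating $\1_A$ by the functions $g_n$ gives $\E_\Q|Z_t|\le\Per(A)$. By Proposition \ref{linear},
\[
\delta_f(\ell)\le\Per(A)\int_0^{1/(4\ell^2)}\frac{ds}{2\sqrt s}=\frac{\Per(A)}{2\ell}.
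\]
Next, let $g_\ell:\R^d\to[0,1]$ attain $\delta_f(\ell)$, and let $\Phi(y)=12\int_0^y\min(s,1-s)^2ds$. Then $\Phi(g_\ell)\to\1_A$ in $L^1(\rho)$, and $|\nabla\Phi(g_\ell)|\le12\,\ell\,(\1_A-g_\ell)^2$. This gives the lower bound.

Finally, let $\varepsilon(\ell)\to0$. By (\ref{twosided}), the indicators for which $p-p(\ell)\le n\varepsilon(\ell)$ for all $\ell\ge n$ form a totally bounded subset of $L^2(\rho)$. In the complete metric space of all indicators, no ball is totally bounded. By Baire's theorem, some indicator belongs to none of these subsets.
\end{proof}

\subsection{The call option}

Theorem \ref{main} needs no bound on the claim, and $\alpha$ may depend on the limit. In the following case this makes the two bounds equivalent. Let $d=1$, and let $q$ be the density of the normal law with mean $\log S_0-\sigma^2T/2$ and variance $\sigma^2T$.

\begin{Corollary}\label{call}
For $\xi=(S_T-K)^+$ and the position limit $|\pi|\le k$,
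\[
p-p^k\sim k\,q(\log k)\Big(\frac{\sigma^2T}{\log k}\Big)^3\qquad\text{as }k\to\infty .
\]
This equivalent does not depend on $\gamma$, $\mu$ or $K$.
\end{Corollary}

\begin{proof}
We use the variable $x=\log S_T$, which has the density $q$ under $\Q$. The constraint on $g$ becomes $|g'-c_0|\le k$, with $c_0=\mu/(\gamma\sigma^2)$. Put
\[
\varphi_n(x)=n\,\psi(x-\log n)\1_{x\ge\log n},\qquad\Psi(n)=\int\varphi_n\,q\,dx .
\]
Laplace's method gives
\[
\Psi(n)\sim n\,q(\log n)\Big(\frac{\sigma^2T}{\log n}\Big)^3,\qquad\int_{\log n}^\infty q\,dx\sim q(\log n)\frac{\sigma^2T}{\log n}.
\]
In particular, $\Psi(n)\sim\Psi(k)$ whenever $\log(n/k)=o(1/\log k)$.

For large $k$, the function $g=f-\varphi_{k+c_0}$ satisfies the constraint. Since $\psi(-y)\le y$ for $y\ge0$, Theorem \ref{main} and (\ref{static}) give $p-p^k\le\Psi(k+c_0)$.

For the lower bound, take $\alpha=(\log k)^{-2}$ and $n=c_0+k/\sqrt{1-\alpha}$. Let $g'\le n$, and put $E=\gamma^{-1}\int\psi_\alpha(\gamma(g-f))\,q\,dx$. We must show that $E\ge(1-o(1))\Psi(n)$ uniformly in $g$, and we may assume that $E\le\Psi(n)$.

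On the interval $I=[\log n,\log n+\alpha]$, we have $q\ge q(\log n)/2$ and $\varphi_n\le n\alpha^2$ for large $k$. Hence some $y\in I$ satisfies $\psi_\alpha(\gamma(g-f)(y))\le Cn/\alpha$, which implies $(g-f)(y)\le C(\log k)^3$. The function $g-f+\varphi_n$ is nonincreasing on $[\log n,\infty)$. Therefore $f-g\ge\varphi_n-2n\alpha^2$ to the right of $I$. Using $\psi_\alpha(w)\ge-w-1/\alpha$ there and $\psi_\alpha\ge0$ elsewhere, we obtain
\[
E\ge\Psi(n)-3n\alpha^2\int_{\log n}^\infty q\,dx=\big(1-O(\alpha)\big)\Psi(n).\qedhere
\]
\end{proof}

\section{The market with a default: case of bounded coefficients}

We return to the model of Section 2. The coefficients may be random, and the claim may depend on the whole path.

\begin{Assumption}\label{bdd}
The claim $\xi\ge0$ and the processes $\mu$, $\sigma$, $1/\sigma$, $\beta$ and $\lambda$ are bounded.
\end{Assumption}

Put $Y^k=\log J^k$, $Y=\log J$ and $\varepsilon_k(\xi)=Y^k_0-Y_0\ge0$. Then
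\begin{equation}\label{errprice}
\gamma\,(p-p^k)=\varepsilon_k(\xi)-\varepsilon_k(0).
\end{equation}
The strategy $\pi=0$, and Jensen's inequality under the martingale measure which leaves $\lambda$ unchanged, give
\[
-\gamma\|\xi\|_\infty-\frac T2\Big\|\frac{\mu+\lambda\beta}\sigma\Big\|_\infty^2\le Y\le Y^k\le0 .
\]
Thus $d_k=\|Y^k-Y\|_\infty$ is bounded uniformly in $k$. Define
\[
h_t(a,z,u)=\frac12(z-\sigma_ta)^2-\mu_ta+\lambda_t\big(e^{u-\beta_ta}-1-u\big).
\]
We use the following results of \cite[Proposition 3.1 and Theorem 6.2]{LQ}, the second of which builds on \cite{Mor}. They are written here for the logarithm. There exist a square integrable process $Z$ and a bounded process $U$, both predictable, such that
\[
-dY_t=\min_{a\in\R}h_t(a,Z_t,U_t)\,dt-Z_tdW_t-U_tdM_t,\qquad Y_T=-\gamma\xi .
\]
Likewise, $(Y^k,Z^k,U^k)$ solves the same equation with the minimum restricted to $|a|\le\gamma k$.

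Let $\hat a_t=\gamma\hat\pi_t$ be the minimizer of $h_t(\cdot,Z_t,U_t)$ over $\R$. Put $\vartheta=Z-\sigma\hat a$ and $\hat\lambda=\lambda e^{U-\beta\hat a}$. The first order condition reads
\begin{equation}\label{foc}
\mu+\sigma\vartheta+\beta\hat\lambda=0 .
\end{equation}
In this section, $C$ depends only on $\gamma$, $T$ and the assumed bounds.

\begin{Lemma}\label{measure}
Under Assumption \ref{bdd}, $L=\exp(Y-Y_0-\gamma X^{\hat\pi})$ is the density process of a probability measure $\hat\Q$. Under $\hat\Q$, the process $W$ has drift $\vartheta$ and $N$ has intensity $\hat\lambda$. Moreover,
\[
H(\hat\Q|\P)+\E_{\hat\Q}\int_0^T\vartheta_t^2dt\le C .
\]
The numbers $Y_0$ and $Y^k_0$ are continuous under uniformly bounded a.s.\ convergence of the claim.
\end{Lemma}

\begin{proof}
The inequality $h(\hat a,Z,U)\le h(0,Z,U)$ gives $\hat a^2+\hat\lambda\le C(1+Z^2)$. By (\ref{foc}), $\hat\lambda|\beta\hat a|$ obeys the same bound. It\^o's formula gives $dL=L_-(\vartheta\,dW+(e^{U-\beta\hat a}-1)dM)$.

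Let $(\tau_n)$ be stopping times, eventually equal to $T$, which reduce $L$ and make $\int_0^{\tau_n}Z_t^2dt$ bounded. By (\ref{foc}), the process $X^{\hat\pi}$ stopped at $\tau_n$ is a martingale under $L_{\tau_n}\cdot\P$. Hence
\[
\E[L_{\tau_n}\log L_{\tau_n}]=\E[L_{\tau_n}(Y_{\tau_n}-Y_0)]\le C .
\]
Thus $L$ is a uniformly integrable martingale, and $H(\hat\Q|\P)\le\E_{\hat\Q}[Y_T]-Y_0$ by Fatou's lemma. Under $\hat\Q$, the bounded process $Y$ has the drift $\frac12\vartheta^2+\hat\lambda(U-\beta\hat a)-\hat\lambda+\lambda$, which is at least $\frac12\vartheta^2$. This gives the bound on $\vartheta$.

For bounded $\pi$, the gain $X^\pi$ is a $\hat\Q$-martingale. For any other bounded claim $\xi'$, Jensen's inequality then yields
\[
Y_0(\xi')\ge-\gamma\E_{\hat\Q}[\xi']-H(\hat\Q|\P)\ge Y_0(\xi)-\gamma\E_{\hat\Q}[\xi'-\xi].
\]
The roles of $\xi$ and $\xi'$ can be exchanged, and the entropy bound makes the densities uniformly integrable. This proves the continuity of $Y_0$. That of $Y_0^k$ holds because the variables $e^{-\gamma X^\pi_T}$, $|\pi|\le k$, are bounded in $L^2$.
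\end{proof}

Let $b^k=\max(-\gamma k,\min(\hat a,\gamma k))-\hat a$ be the correction which brings $\hat a$ within the limit. Define
\[
\Gamma^k=\frac12\sigma^2(b^k)^2+\hat\lambda\,\psi(-\beta b^k),\qquad I_k=\E_{\hat\Q}\int_0^T\Gamma^k_t\,dt .
\]
These quantities involve only the solution of the unconstrained problem.

\begin{Theorem}[Size of the approximation error]\label{general}
Under Assumption \ref{bdd}, for every $k>0$,
\[
\frac{e^{-d_k}}{(1+\sqrt{d_k})^2}\,I_k\ \le\ \varepsilon_k(\xi)\ \le\ 2e^{3d_k}\,I_k .
\]
If in addition $d_k\to0$, then $\varepsilon_k(\xi)=(1+o(1))\,I_k$.
\end{Theorem}

\begin{proof}
\textbf{Step 1:} Put $V=Y^k-Y$, $\zeta=Z^k-Z$ and $\upsilon=U^k-U$. Then $0\le V\le d_k$, $V_T=0$, and we may take $|\upsilon|\le d_k$. By (\ref{foc}), for every real $b$,
\[
h(\hat a+b,Z+\zeta,U+\upsilon)-h(\hat a,Z,U)=\vartheta\zeta+(\hat\lambda-\lambda)\upsilon+\frac12(\zeta-\sigma b)^2+\hat\lambda\psi(\upsilon-\beta b).
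\]
Let $\hat W$ and $\hat M$ be the processes $W$ and $N$ compensated under $\hat\Q$. It follows that
\[
dV=-\frac12R^2dt+\zeta\,d\hat W+\upsilon\,d\hat M,\qquad R^2=\min_{|\hat a+b|\le\gamma k}\big\{(\zeta-\sigma b)^2+2\hat\lambda\psi(\upsilon-\beta b)\big\}.
\]
By convexity, the same minimum with $\zeta=\upsilon=0$ is $R_0^2=2\Gamma^k$. Put $A=(\zeta^2+\hat\lambda\upsilon^2)^{1/2}$, and let $\|\cdot\|$ be the norm of $L^2(dt\otimes d\hat\Q)$. We apply It\^o's formula to the bounded processes $V$ and $V^2$ and localize. This gives
\begin{equation}\label{energy}
\|R\|^2=2\varepsilon_k(\xi),\qquad\|A\|^2\le d_k\|R\|^2 .
\end{equation}

\noindent\textbf{Step 2:} By Lemma \ref{elem}(i) and Minkowski's inequality, $R_0\le e^{d_k/2}(R+A)$ and $R\le e^{d_k/2}(R_0+A)$. With (\ref{energy}), we obtain
\[
\big(e^{-d_k/2}-\sqrt{d_k}\big)\|R\|\le\|R_0\|\le e^{d_k/2}\big(1+\sqrt{d_k}\big)\|R\| .
\]
Since $\|R_0\|^2=2I_k$, this proves the lower bound and the last assertion.

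\medskip\noindent\textbf{Step 3:} Take $b=b^k$ in the definition of $R$. By Lemma \ref{elem}(ii),
\[
R^2\le2\zeta^2+\hat\lambda\psi(2\upsilon)+4e^{d_k}\Gamma^k .
\]
The drift of $e^{2V}$ under $\hat\Q$ is $e^{2V}(-R^2+2\zeta^2+\hat\lambda\psi(2\upsilon))$, which is therefore at least $-4e^{3d_k}\Gamma^k$. Hence $2V_0\le e^{2V_0}-1\le4e^{3d_k}I_k$.
\end{proof}

The jump of the stock makes the two sides of the limit very unequal. Let $\mathcal E=\{t\le\tau,\ \beta_t\hat\pi_t<0\}$ be the set where the position would lose money at default.

\begin{Proposition}\label{exposed}
Under Assumption \ref{bdd}, outside $\mathcal E$,
\[
C^{-1}(|\hat\pi|-k)_+^2\le\Gamma^k\le C(|\hat\pi|-k)_+^2 .
\]
If moreover $|\beta|\ge\beta_0>0$ and $\lambda$ is bounded away from zero up to $\tau$, then
\[
\E_{\hat\Q}\int_0^T\Gamma^k_t\,\1_{\mathcal E}\,dt\le Ce^{-\gamma\beta_0k}.
\]
\end{Proposition}

\begin{proof}
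Put $y=|\beta b^k|$. Outside $\mathcal E$, either $\hat\lambda=0$ or $\beta\hat a\ge y$. Hence $\hat\lambda\psi(-\beta b^k)\le Ce^{-y}\psi(y)\le Cy^2$, which gives the first assertion.

On $\mathcal E\cap\{b^k\ne0\}$, we have $\hat\lambda\ge C^{-1}e^{\gamma\beta_0k}e^y$ and $\psi(-\beta b^k)=\psi(-y)\le y$. Therefore
\[
\Gamma^k\le Cy^2+\hat\lambda y\le C\hat\lambda e^y\le Ce^{-\gamma\beta_0k}\hat\lambda^2 .
\]
By (\ref{foc}), $\hat\lambda\le C(1+|\vartheta|)$, and we conclude by Lemma \ref{measure}.
\end{proof}

\section{The market with a default: case of constant coefficients}

We now combine Theorem \ref{general} with Proposition \ref{linear} to express the error in terms of the payoff.

\begin{Assumption}\label{const}
The coefficients $\mu$, $\sigma>0$ and $\beta\in(-1,0]$ are constant, and the intensity equals a constant $\lambda>0$ up to $\tau$. The claim is $\xi=f_{N_T}(\log S_T)$. For some $L>0$, the Borel functions $f_0,f_1$ take values in $[0,L]$ and are $L$-Lipschitz on $(-\infty,-L]$ and on $[L,\infty)$.
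\end{Assumption}

With the Gaussian density $q$ of Section 4.2, put
\[
\delta(k)=\sum_{i=0}^1\ \inf_{g\in\Lip(k)}\int(f_i-g)^2q\,dx .
\]

\begin{Theorem}[Rate of convergence of the indifference price]\label{default}
Under Assumption \ref{const}, there exist $C$ and $k_0$, depending only on $L$, $\gamma$, $T$, $S_0$ and the coefficients, such that the following holds for $k\ge k_0$.
\begin{enumerate}
\item[(i)] If $\beta=0$, or if $x\mapsto f_0(x)+Lx$ is nondecreasing, then
\[
C^{-1}\delta(3k)\le p-p^k\le C\,\delta(k/2).
\]
\item[(ii)] If $\beta<0$, $f_1$ is $L$-Lipschitz and $x\mapsto f_0(x)-Lx$ is nonincreasing, then
\[
0\le p-p^k\le Ce^{-\gamma|\beta|k}.
\]
\end{enumerate}
\end{Theorem}

\begin{proof}
Mollification preserves the assumptions, with $L+1$ in place of $L$. The quantity $\delta(k)$ is continuous along the mollified payoffs. So are $p$ and $p^k$, by Lemma \ref{measure} and because $\log S_T$ has a density. We may thus suppose that $f_i\in C_b^\infty$, provided our constants have only the stated dependence.

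\medskip\noindent\textbf{Step 1:} Let $x_t=\log S_t$ and $j=\log(1+\beta)$. Let $(P_s)$ be the semigroup generated by $\frac12\sigma^2(\partial_{xx}-\partial_x)$, and put $v^i(t,\cdot)=-\gamma P_{T-t}f_i$. We have $|v^i_x|\le C(T-t)^{-1/2}$. Also, $f_i$ is the sum of a $C$-Lipschitz function and a bounded function supported in $[-L,L]$. Hence
\begin{equation}\label{outside}
|v^i_x|\le C\quad\text{outside }\mathcal K=[3T/4,T]\times[-L-1,L+1].
\end{equation}
Put $u^1=v^1-\mu^2(T-t)/(2\sigma^2)$, and let $u^0$ solve
\begin{equation}\label{predefault}
u^0_t+\frac{\sigma^2}2(u^0_{xx}-u^0_x)+\mathcal H\big(u^0_x,\,u^1(t,x+j)-u^0\big)=0,\qquad u^0(T,\cdot)=-\gamma f_0,
\end{equation}
where
\[
\mathcal H(z,U)=\min_{a\in\R}\Big\{\frac{\sigma^2}2(z-a)^2+\mu(z-a)+\lambda(e^{U-\beta a}-1)\Big\}.
\]
The function $\mathcal H$ is smooth and increasing in $U$. The maximum principle therefore bounds $u^0$ and $u^0_x$ a priori, and there is a smooth solution with bounded derivatives \cite[Chapter V]{LSU}. The minimizer is bounded, so verification gives $Y_t=u^{N_t}(t,x_t)$.

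After default, $\hat a=v^1_x+\mu/\sigma^2$. Before default, $\hat a$ and $\hat\lambda$ are functions of $(t,x_t)$. With $z=u^0_x$, condition (\ref{foc}) reads
\begin{equation}\label{foc2}
\sigma^2(\hat a-z)=\mu+\beta\hat\lambda .
\end{equation}
If $\beta=0$ or $\hat a\le0$, then $\hat\lambda\le C$. Otherwise (\ref{foc2}) gives $|\beta|\hat\lambda\le\mu+\sigma^2z$. In all cases,
\begin{equation}\label{lam}
\hat\lambda\le C(1+z^+).
\end{equation}
Differentiating (\ref{predefault}) in $x$, we obtain
\begin{equation}\label{grad}
z_t+\frac{\sigma^2}2z_{xx}-\Big(\frac{\sigma^2}2+\beta\hat\lambda\Big)z_x+\hat\lambda\big(v^1_x(t,x+j)-z\big)=0,\qquad z(T,\cdot)=-\gamma f_0'.
\end{equation}
For the zero claim, $|\hat a|\le C$, so $\varepsilon_k(0)=0$ for large $k$. By (\ref{errprice}) and Theorem \ref{general},
\begin{equation}\label{comp}
C^{-1}I_k\le p-p^k\le CI_k .
\end{equation}

\noindent\textbf{Step 2:} We prove (ii). Here $z(T,\cdot)\ge-\gamma L$ and $|v^1_x|\le\gamma L$. The Feynman--Kac formula for (\ref{grad}) gives $z\ge-\gamma L$. By (\ref{foc2}), $\hat a\ge-C$ before default. After default, $|\hat a|\le C$. For large $k$, the process $\Gamma^k$ thus vanishes outside $\mathcal E$. Proposition \ref{exposed} and (\ref{comp}) give (ii).

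\medskip\noindent\textbf{Step 3:} We show that $\hat\lambda\le C$ under the assumptions of (i). This is clear if $\beta=0$. Otherwise $z(T,\cdot)\le\gamma L$. Put $\bar z(t)=\sup_xz^+(t,x)$. The Feynman--Kac formula and (\ref{lam}) give
\[
\bar z(t)\le\gamma L+C\int_t^T\frac{1+\bar z(s)}{\sqrt{T-s}}\,ds .
\]
By Gronwall's lemma, $z\le C$. Hence $\hat\lambda\le C$ and $\hat a\le C$.

In both cases, $\Gamma^k$ vanishes on $\mathcal E$ for large $k$, and $|\hat a-z|\le C$ by (\ref{foc2}). The term $\mathcal H$ in (\ref{predefault}) is therefore bounded by $C$, and Duhamel's formula gives $|z-v^0_x|\le C$. Consequently,
\begin{equation}\label{delta}
|\hat a_t-v^i_x(t,x_t)|\le C\quad\text{a.e.\ on }\{N_t=i\},\quad i=0,1.
\end{equation}

\noindent\textbf{Step 4:} Let $q_i(t,\cdot)$ be the density of $x_t$ on $\{N_t=i\}$ under $\hat\Q$. Before default, $x_t$ has constant volatility, the bounded drift $-\sigma^2/2-\beta\hat\lambda$ and the bounded killing rate $\hat\lambda$. Hence $q_0$ has Gaussian upper and lower bounds, by Aronson's estimates \cite{Ar}. If $P_s(y,x)$ denotes the kernel of $P_s$, then
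\[
q_1(t,x)=\int_0^t\!\!\int q_0(s,y)\,\hat\lambda(s,y)\,P_{t-s}(y+j,x)\,dy\,ds .
\]
For $s\le T/2$, (\ref{delta}) gives $|\hat a|\le C$, and so $\hat\lambda(s,y)\ge C^{-1}$. It follows that $C^{-1}\le q_i\le C$ on $\mathcal K$ for $i=0,1$. The same bounds hold for the density of $\bar x_t=\log S_0-\sigma^2t/2+\sigma W_t$ under $\P$.

\medskip\noindent\textbf{Step 5:} Put
\[
\mathcal D(k)=\sigma^2\sum_{i=0}^1\E\int_0^T\big(|\partial_xP_{T-t}f_i(\bar x_t)|-k\big)_+^2dt .
\]
By (\ref{outside}) and (\ref{delta}), only $\mathcal K$ contributes to $I_k$ and to $\mathcal D(k/2)$ when $k$ is large. Proposition \ref{exposed}, (\ref{delta}) and Step 4 then give
\[
C^{-1}\mathcal D(3k/2)\le I_k\le C\,\mathcal D(k/2).
\]
Proposition \ref{linear}, together with (\ref{square}) for $\alpha=3/4$, gives $\mathcal D(k)\le\delta(k)\le\frac43\mathcal D(k/2)$. With (\ref{comp}), this proves (i).
\end{proof}

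\begin{Corollary}
Suppose that the coefficients are as in Assumption \ref{const} with $\beta<0$, and let $K>0$. For $\xi=\1_{\{S_T>K,\ \tau>T\}}$, the error $p-p^k$ is of exact order $1/k$. For $\xi=\1_{\{S_T<K,\ \tau>T\}}$, it is $O(e^{-\gamma|\beta|k})$.
\end{Corollary}

\begin{proof}
Apply part (i) and Corollary \ref{digital} to the first claim, and part (ii) to the second.
\end{proof}

\begin{Remark}
When $\beta=0$, both errors are of order $1/k$. The buyer of the put hedges with a long position, which loses at default when $\beta<0$. By (\ref{lam}), this position grows only like the logarithm of the sensitivity $z$, so the limit is rarely reached. The buyer of the call is short, and the risk of default does not restrain that position.
\end{Remark}

\section{Generalizations}

\subsection{Other constraint sets}

In the setting of Section 3, let $\pi$ be constrained to a closed set $\mathcal C$, which need not be convex. Suppose that $\sigma'\mathcal C$ contains the centered ball of radius $\ell_1>\ell_0$ and is contained in the centered ball of radius $\ell_2$. The value without the claim is the same for these three sets. By monotonicity and Theorem \ref{main}, the indifference price lies between $s(\gamma,\ell_1)$ and $s(\alpha\gamma,\ell_2/\sqrt{1-\alpha})$. In particular, the characterizations of rates in Corollaries \ref{bounded} and \ref{digital} also hold for $\mathcal C=[-k,k]^d$, with constants which now depend on $d$ and $\sigma$.

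\subsection{The dual inequality}

Let $P$ be the Wiener measure on $C([0,T];\R^d)$. Under a law $Q$ with $H(Q|P)<\infty$, the canonical process $B$ is a Brownian motion plus $\int_0^\cdot b_tdt$ for an adapted drift $b$. Consider its energy and its length,
\[
H(Q|P)=\frac12\E_Q\int_0^T|b_t|^2dt,\qquad\Lambda(Q)=\E_Q\int_0^T|b_t|\,dt .
\]
If $B_T$ has the law $\nu$, then $H(Q|P)\ge H(\nu|\rho)$, with equality for F\"ollmer's drift, see \cite{Fo,Le}. Also $\Lambda(Q)\ge W_1(\nu,\rho)$, where $W_1$ is the Kantorovich distance. One drift comes close to both bounds at once.

\begin{Theorem}
Let $d\ge1$, and let $\nu$ be a probability measure on $\R^d$ with $H(\nu|\rho)<\infty$. There exists a law $Q$ under which $B_T$ has the law $\nu$ and
\[
H(Q|P)\le(1+\sqrt2)\,H(\nu|\rho),\qquad\Lambda(Q)\le(1+\sqrt2)\,W_1(\nu,\rho).
\]
\end{Theorem}

\begin{proof}
We may suppose that $\nu\ne\rho$. Fix $\kappa>0$ and $\alpha\in(0,1)$, and put $\kappa'=\kappa/\sqrt{1-\alpha}$. Let $c(\nu)$ be the infimum of $H(Q|P)+\kappa\Lambda(Q)$ over all $Q$ with terminal law $\nu$. We view $c$ as a function on $L^1(\rho)$, equal to $+\infty$ outside the probability densities.

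We have $\Lambda(Q)=\sup_{|a|\le1}\E_Q\int_0^Ta_t\cdot dB_t$, and these stochastic integrals have all exponential moments under $P$. Hence $\Lambda$ is convex and weakly lower semicontinuous on the sublevel sets of the entropy, which are weakly compact in $L^1(P)$. Thus $c$ is convex and weakly lower semicontinuous, and the infimum is attained when it is finite. By the Fenchel--Moreau theorem,
\[
c(\nu)=\sup_{F\in L^\infty(\rho)}\Big\{\int F\,d\nu-c^*(F)\Big\},\qquad c^*(F)=\sup_Q\big\{\E_Q[F(B_T)]-H(Q|P)-\kappa\Lambda(Q)\big\}.
\]
The last supremum may be restricted to $H(Q|P)\le2\|F\|_\infty$. By uniform integrability, $c^*$ is continuous under bounded a.e.\ convergence. It is therefore enough to consider $F\in C_b^\infty$.

Let $u$ solve (\ref{HJB}), and use the bounded feedback drift $b=(1-\kappa/|\nabla u|)_+\nabla u$. It satisfies
\[
b\cdot\nabla u-\frac12|b|^2-\kappa|b|=\frac12(|\nabla u|-\kappa)_+^2 .
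\]
It\^o's formula and (\ref{core}) give $c^*(F)\ge u(0,0)\ge\int F\,d\rho+K_\alpha(F,\kappa')$. With $r=d\nu/d\rho$, Young's inequality reads $\psi_\alpha(w)\ge(r-1)w-(r\log r-r+1)/\alpha$. Therefore
\[
K_\alpha(F,\kappa')\ge\int F\,d(\nu-\rho)-\kappa'W_1(\nu,\rho)-\frac1\alpha H(\nu|\rho).
\]
Combining these inequalities, we obtain
\[
c(\nu)\le\frac1\alpha H(\nu|\rho)+\frac\kappa{\sqrt{1-\alpha}}W_1(\nu,\rho).
\]
Take $\alpha=1/2$ and $\kappa=H(\nu|\rho)/W_1(\nu,\rho)$. A minimizer $Q$ then satisfies
\[
\frac{H(Q|P)}{H(\nu|\rho)}+\frac{\Lambda(Q)}{W_1(\nu,\rho)}\le2+\sqrt2 .
\]
Each ratio is at least $1$, which gives the result.
\end{proof}

\appendix
\begin{center}{\Large\textbf{Appendix}}\end{center}

\section{Two inequalities for the function $\psi$}

\begin{Lemma}\label{elem}
Let $x\in\R$ and $|y|\le c$. Then
\begin{enumerate}
\item[(i)] $\sqrt{2\psi(x+y)}\le e^{c/2}\big(\sqrt{2\psi(x)}+|y|\big)$,
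\item[(ii)] $\psi(x+y)\le(1+e^c)\psi(x)+\frac12\psi(2y)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) Let $r=\sqrt{2\psi}$, so that $|r'(x)|=|e^x-1|/r(x)$ for $x\ne0$. For $x<0$, we have $(1-e^x)^2\le2\psi(x)$. For $x>0$, we have $e^x-1=x+\psi(x)\le r+r^2/2$. Hence $|r'|\le1+r/2$, and Gronwall's lemma gives (i).

(ii) A direct computation gives
\[
\psi(x+y)-\psi(x)-\frac12\psi(2y)=(e^x-1)(e^y-1)-\frac12(e^y-1)^2 .
\]
The supremum of the right-hand side over $y\le c$ is attained at $y=\min(x,c)$. As a function of $x$, it vanishes at $0$ and has the derivative $e^x(e^{\min(x,c)}-1)$. This derivative lies between $0$ and $e^c(e^x-1)=e^c\psi'(x)$. The supremum is therefore at most $e^c\psi(x)$.
\end{proof}

\end{document}
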